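\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PT}{\widetilde{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ET}{\widetilde{\mathbb{E}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{The oracle complexity of systems of monotone inclusions\\ with faulty components}
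\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ monotone inclusions $0\in A_i(x)+B_i(x)$ in $\RR^n$, and assume only that some point of norm at most $R$ solves all but $k$ of them. The task is to make all but $\ell$ of the forward-backward residuals at most $\eps$, where $2k\le\ell\le m/2$. For Lipschitz continuous $A_i$, we show that the number of evaluations needed by randomized methods is, up to a polynomial factor,
\[
(1+H/\ell)^{\Theta(k)},\qquad H=\min\{n,\;m,\;kR^2/(\ell\eps^2)\}.
\]
The upper bound rests on two algorithms that use separating halfspaces. The first discards components according to correlated random walks. Its iterations are cheap, its number of evaluations does not depend on $n$, and under an error bound its restarts converge linearly to a solution of the uncorrupted system. The second is a deterministic cutting-plane method, efficient in evaluations but not in arithmetic. With an Armijo-type search it also handles merely continuous $A_i$, when the $B_i$ have closed domains and locally bounded selections. The lower bound already holds for convex feasibility with exact projections.
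\end{abstract}

\section{Introduction}
Let $\II=\{1,\dots,m\}$. For each $i\in\II$, let $A_i$ be a point-to-point monotone operator and $B_i$ a maximal monotone operator in $\RR^n$. The associated system of inclusion problems is
\begin{equation}\label{problem}
\text{find } x\in\RR^n \text{ such that } 0\in A_i(x)+B_i(x)\text{ for every } i\in\II .
\end{equation}
We write $S_*^i$ for the solution set of component $i$. Convex feasibility and systems of variational inequalities \cite{konnov,cgrs} are particular cases. D\'iaz Mill\'an \cite{dm} solved \eqref{problem} by forward-backward steps followed by projections onto separating halfspaces. He designed one of his two methods for large $m$, and he proposed complexity as a subject for further work.

His analysis needs a point that solves every component. A large system is heavily overdetermined, so a single wrong component can destroy this hypothesis. We ask what the problem costs when the hypothesis fails for an unknown subset of the components.

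Suppose that a point $x^*$ solves all but at most $k$ components. We call the components that it solves \emph{sound}, and the others \emph{faulty}. For a fixed $\beta>0$ put
\[
J_i(x):=(I+\beta B_i)^{-1}(x-\beta A_i(x)),\qquad r_i(x):=\|x-J_i(x)\| .
\]
A point $x$ is an \emph{$(\eps,\ell)$-solution} if $r_i(x)>\eps$ for at most $\ell$ indices.

Consider the systems in which every $A_i$ is $L$-Lipschitz on $\RR^n$ and $\|x^*\|\le R$, with $\beta=1/(2L)$. An \emph{evaluation} returns the value, at a chosen point, of one $A_i$ or of a resolvent of one $B_i$. Let $Q$ be the least number such that some randomized algorithm, which knows the parameters and makes at most $Q$ evaluations, returns an $(\eps,\ell)$-solution of each such system with probability at least $2/3$.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $2\le 2k\le\ell\le m/2$ and $R\ge2\eps$, and put
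\[
H:=\min\Big\{n,\;m,\;\frac{k}{\ell}\,\frac{R^2}{\eps^2}\Big\},\qquad
M:=\min\Big\{\frac{R^2}{\eps^2},\;n\ln\frac R\eps\Big\}.
\]
Then
\[
c\,(1+H/\ell)^{ck}\;\le\; Q+1\;\le\;(mM)^C\,(1+H/\ell)^{Ck}.
\]
\end{theorem}

For example, let a fraction $\eta=k/m\le1/4$ of the system be faulty, and ask only that half of the components be solved to accuracy $\eps$. Then $H/\ell\le2$, and the cost is, up to the polynomial factor,
\[
\exp\Big(\Theta\big(\min\{\eta n,\ \eta m,\ (\eta R/\eps)^2\}\big)\Big).
\]
For large $n$ and $m$, a fraction of faults of order $\eps/R$ is therefore harmless, and beyond it the exponent grows quadratically in $\eta$. For comparison, suppose that at each of $O(R^2/\eps^2)$ projection steps we pick a violated component at random and hope that it is sound. This gives the exponent $\eta R^2/\eps^2$, which is too large by a factor $1/\eta$.

Algorithm 1 gains this factor. Each component carries a score that performs a random walk, and it may be discarded when its score becomes large. All the walks are driven by one Gaussian vector. A small shift of that vector toward $x^*$ raises the scores of all misleading components at once, and the cost of the shift in probability does not depend on their number. Algorithm 2 gives the bound in terms of $n$. The accuracy and the modulus of continuity enter its bound only through a logarithmic factor, so it combines well with the line search of \cite{bd,dm} for non-Lipschitz operators.

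The closest earlier results concern linear inequalities, in the language of learning halfspaces with margin $\gamma$ and approximation ratio $\alpha=\ell/k$. Following related work of Long and Servedio \cite{ls}, Birnbaum and Shalev-Shwartz \cite{bs} obtained the running time $\exp(O(1/(\alpha\gamma)^2))$, up to polynomial factors. Their output is a nonlinear classifier, so it does not give a point satisfying the inequalities. Diakonikolas, Kane and Manurangsi \cite{dkm} do find such a point, with additional logarithmic factors in the exponent, and they prove conditional lower bounds for constant $\alpha$. Algorithm 1 removes those logarithmic factors (Remark \ref{linear}). Our lower bound is unconditional, but it concerns black-box components and does not apply to explicitly given inequalities.

For linear programs with violated constraints, see Matou\v{s}ek \cite{mat} and Amaldi and Kann \cite{ak}. Quantile Kaczmarz methods \cite{hnrs,sr} solve corrupted linear equations under conditions that relate the number of corruptions to the matrix. Gupta and Vaidya \cite{gv} showed that redundancy among convex cost functions permits exact minimization in spite of faulty agents. Our examples show that this can take exponentially many gradient evaluations. To our knowledge, matching bounds such as those of Theorem \ref{main} were not known even for convex feasibility.

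Section \ref{prelim} collects the tools. Section \ref{algs} states the algorithms and Section \ref{analysis} analyzes them. Section \ref{hard} constructs the hard examples and completes the proof of Theorem \ref{main}. Section \ref{concl} closes the paper.

\section{Preliminaries}\label{prelim}
We denote by $B[x,R]$ the closed Euclidean ball, and by $P_X$ the projection onto a nonempty closed convex set $X$. This map is nonexpansive, and $p=P_X(y)$ if and only if $p\in X$ and
\begin{equation}\label{proj}
\la y-p,z-p\ra\le0\quad\text{for all } z\in X .
\end{equation}
We begin with two classical facts from geometry.

\begin{proposition}\label{helly}
\begin{enumerate}
\item If finitely many convex subsets of $\RR^n$ have empty intersection, then so do at most $n+1$ of them.
\item Let $\nu$ be a finite nonzero Borel measure on a compact convex set $X\subset\RR^n$. There is $z\in X$ such that every closed halfspace containing $z$ has measure at least $\nu(X)/(n+1)$.
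\end{enumerate}
\end{proposition}
\begin{proof}
Item (i) is Helly's theorem, and item (ii) is the centerpoint theorem \cite{rado}.
\end{proof}

We write $\KL$ for relative entropy. We use its chain rule and the formula $\KL(N(v,I)\,\|\,N(0,I))=\|v\|^2/2$; see \cite{ct}. The next lemma will serve in the analysis of Algorithm 1.

\begin{lemma}\label{prob}
\begin{enumerate}
\item If $\PT(E)\ge1/2$, then $\PP(E)\ge\frac14\exp(-2\KL(\PT\|\PP))$.
\item If $Y\sim N(v,1)$ and $y\ge0$, then $\EE[Y-y\mid Y\ge y]\le1+\max\{v,0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The data processing inequality, applied to the indicator of $E$, gives $\KL(\PT\|\PP)\ge\PT(E)\ln(1/\PP(E))-\ln2$.

(ii) If $y\ge v$, the conditional density of $Y-y$ is proportional to $e^{-(y-v)s}e^{-s^2/2}$ on $s\ge0$. Its mean is at most that of the half-normal law, which is $\sqrt{2/\pi}<1$. If $0\le y<v$, then $\EE[Y-y\mid Y\ge y]\le\EE[Y\mid Y\ge v]\le v+1$.
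\end{proof}

Both algorithms see a component only through the following operation.

\begin{definition}
A \emph{test of depth $\gamma>0$} for component $i$ on a set $X$ is a Borel rule which, at $x\in X$, \emph{passes} if $r_i(x)\le\eps$. Otherwise it \emph{fails} and returns a unit vector $a$ such that
\begin{equation}\label{cut}
\la a,y-x\ra\ge\gamma\quad\text{for all } y\in S_*^i .
\end{equation}
\end{definition}

The next lemma measures the depth of two known separating halfspaces, that of Solodov and Tseng \cite{st} and that of \cite{bd,dm}.

\begin{lemma}\label{tests}
\begin{enumerate}
\item If $A_i$ is $L$-Lipschitz on $\RR^n$ and $\beta=1/(2L)$, there is a test of depth $\eps/3$ on $\RR^n$ that uses at most three evaluations.
\item Let $\beta>0$ and let $X$ be compact. Suppose that $\dom B_i$ is closed, convex and contains $X$, that $A_i$ is continuous on $\dom B_i$, and that $B_i$ has a Borel selection $u_i$ bounded on bounded sets. Then there is a test of positive depth on $X$ that uses one resolvent and a finite line search.
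\end{enumerate}
\end{lemma}
\begin{proof}
Write $J=J_i(x)$ and $r=r_i(x)$, and assume $r>\eps$. Then $w:=(x-J)/\beta-A_i(x)\in B_i(J)$. For any $\bar x$, any $v\in(A_i+B_i)(\bar x)$ and any $y\in S_*^i$, monotonicity gives
\begin{equation}\label{sep}
\la v,x-y\ra\ge\la v,x-\bar x\ra .
\end{equation}
In both cases the test returns $a=-v/\|v\|$ for a suitable $v$.

(i) Take $\bar x=J$ and $v=A_i(J)+w$. Then $\la v,x-J\ra\ge r^2/(2\beta)$ and $\|v\|\le3r/(2\beta)$. By \eqref{sep}, the depth is at least $r/3$.

(ii) For $s=\frac12,\frac14,\dots$ put $\bar x=x+s(J-x)$ and $v=A_i(\bar x)+u_i(\bar x)$. Accept the first $s$ for which $\la v,x-J\ra\ge r^2/(2\beta)$. Since $\bar x-J=(1-s)(x-J)$, monotonicity of $B_i$ yields
\[
\la v,x-J\ra\ge\la A_i(\bar x)+w,x-J\ra\ge r^2/\beta-r\|A_i(\bar x)-A_i(x)\| .
\]
The set $Y=\conv(X\cup J_i(X))$ is a compact subset of $\dom B_i$. Let $G>0$ bound $\|A_i+u_i\|$ on $Y$. Choose $\sigma>0$ so that $A_i$ varies by at most $\eps/(2\beta)$ between points of $Y$ at distance at most $\sigma$. Every trial with $sr\le\sigma$ is accepted. Hence the search is finite and ends with $sr\ge\min\{\eps,\sigma\}/2$. By \eqref{sep}, the depth is at least
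\[
\frac{sr^2}{2\beta G}\ge\frac{\eps\min\{\eps,\sigma\}}{4\beta G}. \qedhere
\]
\end{proof}

\section{The Algorithms}\label{algs}
In this section and the next we assume the following.
\begin{enumerate}[label=({\bf A\arabic*}),leftmargin=0.6in]
\item The set $X$ is compact and convex, and $x^0\in X\subseteq B[x^0,R]$.
\item A point $x^*\in X$ solves all but at most $k$ components, and $2\le2k\le\ell<m$.
\item Every component has a test of depth $\gamma\le R$ on $X$. We put $K:=R/\gamma\ge1$.
\end{enumerate}
Inequality \eqref{cut} will be used only for sound components and $y=x^*$. Thus the faulty components need not be monotone, and their tests may return arbitrary unit vectors.

The parameters of the first algorithm are
\[
f:=\lceil\ell/4\rceil,\quad T:=\lceil104K^2\rceil,\quad \chi:=\frac{kK^2}{\ell^2},\quad
\rho:=\frac1{1+\chi},\quad b:=\sqrt{\rho T},\quad \omega:=\frac{128\,kb}{\ell\,T}.
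\]
We have made no attempt to optimize the numerical constants.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm 1.}

\smallskip
{\bf Step 0 (Initialization):} Start at $x^0$ with $t=0$, scores $s_i=0$ for all $i\in\II$, and no discarded component.

\smallskip
{\bf Step 1 (Stopping Criterion):} Test all $m$ components at $x^t$. If at most $\ell$ fail, return $x^t$.

\smallskip
{\bf Step 2 (Selection):} If $t=T$, or if fewer than $f$ undiscarded components fail, go to Step 0. Otherwise let $F_t$ consist of the first $f$ undiscarded failing components, and let $a_i^t$, $i\in F_t$, be the vectors that they returned.

\smallskip
{\bf Step 3 (Projection):} Set
\[
x^{t+1}:=P_X\Big(x^t+\frac\gamma f\sum_{i\in F_t}a_i^t\Big).
\]

{\bf Step 4 (Scores):} Draw one vector $\xi^t\sim N(0,I)$ and set
\[
s_i\leftarrow s_i+\omega-\la a_i^t,\xi^t\ra\quad\text{for all } i\in F_t .
\]
Each component for which $s_i\ge b$ now holds for the first time since Step 0 is discarded with probability $\rho$, by an independent coin. Set $t\leftarrow t+1$ and go to Step 1.
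\end{minipage}}\end{center}

For the second algorithm, let $\lambda$ be the uniform probability measure on $X$, relative to its affine hull, and put
\[
h:=\min\{n,m\},\qquad \delta:=\frac{(1+h/\ell)^{-16k}}{2(n+1)} .
\]
Given a probability measure $\mu$ on $X$ and a Borel set $V\subseteq X$, define
\[
D(\mu,V):=\{z\in X:\ \mu(V\cap\Pi)\ge\delta\text{ for every closed halfspace }\Pi\ni z\}.
\]
The algorithm keeps, for each component $i$, the set $V_i$ of points that this component has not cut off. As in the weighted majority method \cite{lw}, a point loses half of its weight whenever one more component rejects it.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm 2.}

\smallskip
{\bf Step 0 (Initialization):} Set $V_i=X$ for all $i\in\II$.

\smallskip
{\bf Step 1 (Weights):} For $y\in X$ let $v(y):=|\{i:y\notin V_i\}|$. Put $w(y):=2^{-v(y)}$ if $v(y)\le k$, and $w(y):=0$ otherwise. Let $\mu$ be the probability measure proportional to $w\,d\lambda$.

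\smallskip
{\bf Step 2 (Center):} Choose $z\in X$ that lies in at least $m-\ell$ of the sets $D(\mu,V_i)$.

\smallskip
{\bf Step 3 (Stopping Criterion):} Test all components at $z$. If at most $\ell$ fail, return $z$.

\smallskip
{\bf Step 4 (Cuts):} For each failing component $i$, with returned vector $a_i$, replace $V_i$ by $\{y\in V_i:\la a_i,y-z\ra>0\}$. Go to Step 1.
\end{minipage}}\end{center}

Any point returned by either algorithm is an $(\eps,\ell)$-solution. Apart from the tests, an iteration of Algorithm 1 needs one Gaussian vector, one projection onto $X$ and $O(mn)$ arithmetic operations. We claim no such bound for Step 2 of Algorithm 2. On the other hand, Algorithm 2 does not need to know $\gamma$.

\section{Convergence Analysis}\label{analysis}

\subsection{Convergence Analysis of Algorithm 1}
A \emph{run} begins at Step 0 and ends when the algorithm either returns a point or goes back to Step 0. In the first case the run \emph{succeeds}. Let $\PP$ be the law of one run, and let $\tau\le T$ be the number of times that it executes Step 3. Put
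\[
u^t:=\frac{x^*-x^t}{\gamma},\qquad d_i^t:=1-\la a_i^t,u^t\ra\quad(i\in F_t).
\]
Then $\|u^0\|\le K$, $\|u^t\|\le2K$ and $|d_i^t|\le3K$. By \eqref{cut}, $d_i^t\le0$ when $i$ is sound.

We compare $\PP$ with a second law $\PT$, which is used only in the proof. It differs from $\PP$ in two ways:
\begin{itemize}
\item given the past, $\xi^t$ has law $N(\omega u^t,I)$;
\item the coin of a faulty component always discards it.
\end{itemize}
Under $\PT$, given the past, the increment of $s_i$ for $i\in F_t$ has law $N(\omega d_i^t,1)$. We write $\ET$ for the corresponding expectation. We first show that runs are short under this law.

\begin{proposition}\label{short}
$\ET\tau\le T/4$.
\end{proposition}
\begin{proof}
Let $\bar a=f^{-1}\sum_{i\in F_t}a_i^t$, so that $\|\bar a\|\le1$. Since $P_X$ is nonexpansive and $x^*\in X$,
\[
\|u^{t+1}\|^2\le\|u^t-\bar a\|^2\le\|u^t\|^2-1+\frac2f\sum_{i\in F_t}d_i^t .
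\]
Summing over $t<\tau$ and dropping the terms of the sound components, we get
\begin{equation}\label{tau}
\tau\le K^2+\frac2f\sum_{i\text{ faulty}}\ \sum_{t<\tau:\,i\in F_t}d_i^t .
\end{equation}

Fix a faulty $i$. The number of steps is bounded, so the expectation of its final score equals $\omega\,\ET\sum_{t<\tau:\,i\in F_t}d_i^t$. Under $\PT$ this component is discarded as soon as its score reaches $b$, and the score is then frozen. Condition on the past before step $t$ and on the score reaching $b$ at that step. By Lemma \ref{prob}(ii), the expected excess over $b$ is at most $1+3\omega K$. Hence the expected final score is at most $b+1+3\omega K$, and \eqref{tau} gives
\[
\ET\tau\le K^2+\frac{2k}f\Big(\frac{b+1}\omega+3K\Big).
\]
We have $k/f\le4k/\ell\le2$. Also $\chi\le K^2/4$, so $b\ge1$. Therefore
\[
\ET\tau\le13K^2+\frac{16kb}{\ell\omega}\le\frac T8+\frac T8 . \qedhere
\]
\end{proof}

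A short run leaves little time for sound components to be discarded.

\begin{proposition}\label{success}
Under $\PT$, a run succeeds with probability at least $1/2$.
\end{proposition}
\begin{proof}
Let $n_i$ be the number of steps at which $i\in F_t$, so that $\sum_in_i=f\tau$. For sound $i$ we have $d_i^t\le0$. The score $s_i$ is therefore bounded above, at all times, by the martingale with increments $-\la a_i^t,\xi^t-\omega u^t\ra$ at those steps. The final second moment of this martingale is $\ET n_i$. By Doob's maximal inequality, $s_i$ reaches $b$ with probability at most $\ET n_i/b^2$.

Let $\Delta$ be the number of discarded sound components. By Proposition \ref{short},
\[
\ET\Delta\le\frac{\rho f\,\ET\tau}{b^2}\le\frac f4 .
\]
By Markov's inequality, each of the events $\{\Delta\ge f\}$ and $\{\tau=T\}$ has probability at most $1/4$.

Suppose that a run is unsuccessful and $\tau<T$. At its last point at least $\ell+1$ components fail, and at most $f-1$ of them are undiscarded. Since $k\le\ell/2$ and $2f<\ell/2+2$, we obtain $\Delta\ge\ell+2-f-k\ge f$. Thus every unsuccessful run lies in one of the two events.
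\end{proof}

We can now establish the main result for Algorithm 1.

\begin{theorem}\label{th1}
Under {\bf(A1)}--{\bf(A3)}, Algorithm 1 returns an $(\eps,\ell)$-solution almost surely. With $C_1=2^{14}+2$, the expected number of tests is at most
\[
4m(T+1)\Big(1+\frac{kK^2}{\ell^2}\Big)^{C_1k}\le 424\,mK^2\exp\Big(C_1\frac{k^2K^2}{\ell^2}\Big).
\]
\end{theorem}
\begin{proof}
In the chain rule for $\KL(\PT\|\PP)$, step $t$ contributes $\omega^2\|u^t\|^2/2\le2\omega^2K^2$ through its Gaussian vector. Each coin of a faulty component contributes $\ln(1/\rho)$, and there are at most $k$ such coins. Using Proposition \ref{short},
\[
\KL(\PT\|\PP)\le\frac{\omega^2K^2T}2+k\ln\frac1\rho
=2^{13}k\,\frac{\chi}{1+\chi}+k\ln(1+\chi)\le(2^{13}+1)\,k\ln(1+\chi).
\]
By Proposition \ref{success} and Lemma \ref{prob}(i), an actual run succeeds with probability at least $\frac14(1+\chi)^{-C_1k}$. The runs are independent, and each makes at most $m(T+1)\le106\,mK^2$ tests.
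\end{proof}

Under an error bound we can solve \emph{all} the sound components. Let $r_{[\ell+1]}(x)$ be the $(\ell+1)$-th largest of $r_1(x),\dots,r_m(x)$, and let $S$ be the set of common solutions of the sound components. Consider the condition
\begin{equation}\label{eb}
\dist(x,S)\le\kappa\,r_{[\ell+1]}(x)\quad\text{for all } x\in\RR^n .
\end{equation}

\begin{corollary}\label{recover}
Let every $A_i$ be $L$-Lipschitz on $\RR^n$, let $\beta=1/(2L)$, $\|x^*\|\le R$ and $2\le2k\le\ell<m$, and let \eqref{eb} hold with a known $\kappa\ge1$. Successive calls to Algorithm 1 produce, almost surely, points $z^j$ such that $\|z^j-\bar z\|\le2^{1-j}R$ for some $\bar z\in S$. The expected number of evaluations in each call is $O(m\kappa^2)(1+k\kappa^2/\ell^2)^{O(k)}$.
\end{corollary}
\begin{proof}
Put $z^0=0$ and $R_j=2^{-j}R$, and suppose that $\dist(z^j,S)\le R_j$. The set $S$ is closed, so it meets $X=B[z^j,R_j]$. Call Algorithm 1 on this ball, from its center, with $\eps=R_j/(2\kappa)$. Lemma \ref{tests}(i) gives $K=6\kappa$, and Theorem \ref{th1} bounds the cost. By \eqref{eb}, the output $z^{j+1}$ satisfies $\dist(z^{j+1},S)\le R_{j+1}$. Moreover $\|z^{j+1}-z^j\|\le R_j$. Hence $(z^j)$ converges at the stated rate, and its limit belongs to $S$.
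\end{proof}

\begin{remark}\label{linear}
Let $a_1,\dots,a_m$ be unit vectors, and suppose that some $x^*\in B[0,1]$ satisfies $\la a_i,x^*\ra\ge\gamma$ for all but $k$ indices. Let the test of $i$ fail, and return $a_i$, when $\la a_i,x\ra\le0$. Then \eqref{cut} holds at $x^*$ for the sound indices, which is all that the proof of Theorem \ref{th1} uses. So for $\alpha=\ell/k\ge2$ we find $x$ with $\la a_i,x\ra>0$ for all but $\alpha k$ indices. The expected number of arithmetic operations and random draws is $O(mn\gamma^{-2})\exp(O(1/(\alpha\gamma)^2))$.
\end{remark}

\subsection{Convergence Analysis of Algorithm 2}
The main point is that Step 2 is well-defined. This is a centerpoint theorem for many measures at once, and its proof uses the sampling technique of Clarkson and Shor \cite{cs}.

\begin{proposition}\label{center}
Let $\mu$ be a probability measure on $X$, and let $V_1,\dots,V_m\subseteq X$ be Borel sets. Suppose that $\mu$-almost every point lies outside at most $k$ of them. Then some $z\in X$ lies in at least $m-\ell$ of the sets $D_i:=D(\mu,V_i)$.
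\end{proposition}
\begin{proof}
If a closed halfspace $\Pi$ satisfies $\mu(V_i\cap\Pi)<\delta$, then so does a slightly larger parallel one. Thus $D_i$ is obtained from $X$ by removing a union of open halfspaces, so it is compact and convex.

Call $U\subseteq\II$ \emph{feasible} if $X\cap\bigcap_{i\in U}D_i\ne\emptyset$, and in this case let $z_U$ be the point of least norm in that set. We need two observations.

(a) If $\mu(\bigcap_{i\in U}V_i)\ge(n+1)\delta$, then $U$ is feasible. This follows from Proposition \ref{helly}(ii), applied to the restriction of $\mu$ to $\bigcap_{i\in U}V_i$.

(b) A feasible $U$ has a subset $U_0$ with $|U_0|\le h$ and $z_{U_0}=z_U$. Indeed, the sets $D_i$, $i\in U$, together with $\{y\in X:\|y\|<\|z_U\|\}$, have empty intersection. By Helly's theorem so do at most $n+1$ of them. The last set is among these, because all the others contain $z_U$. The indices of the remaining sets form $U_0$.

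Suppose now that every point of $X$ lies outside more than $\ell$ of the $D_i$. Put $\zeta=h/\ell$ and $p=\zeta/(1+\zeta)$. Let $U_1,\dots,U_{16}$ be independent random subsets of $\II$, each containing every index independently with probability $p$. Let $U$ be their union. It contains a given index with probability $p'=1-(1-p)^{16}\le\min\{16p,1\}$.

Given $U$, its elements belong to $U_1$ independently with probability $p/p'$. By (b), if $U$ is feasible, then $z_{U_1}=z_U$ with conditional probability at least $(p/p')^h$. On the other hand, given a feasible $U_1$, this equality forces $U_2,\dots,U_{16}$ to avoid all indices $i$ with $z_{U_1}\notin D_i$. That has probability at most $(1-p)^{15\ell}$. Consequently,
\[
\PP(U\text{ is feasible})\le(p'/p)^h(1+\zeta)^{-15\ell}.
\]
If $\zeta\le1$, then $2^\zeta\le1+\zeta$, so $(p'/p)^h\le16^{\zeta\ell}\le(1+\zeta)^{4\ell}$. If $\zeta>1$, then $(p'/p)^h\le(1+1/\zeta)^{\zeta\ell}\le e^\ell\le(1+\zeta)^{4\ell}$. Put $\pi_0=(1+\zeta)^{-16k}$. Since $\ell\ge2k$ and $(1+\zeta)^\ell\ge1+h\ge2$, we conclude that
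\[
\PP(U\text{ is feasible})\le(1+\zeta)^{-11\ell}\le\pi_0/8 .
\]

A point outside at most $k$ of the $V_i$ belongs to $\bigcap_{i\in U}V_i$ with probability at least $(1-p)^{16k}=\pi_0$. By Fubini's theorem and (a),
\[
\pi_0\le\EE\,\mu\Big(\bigcap_{i\in U}V_i\Big)\le\PP(U\text{ is feasible})+(n+1)\delta\le\frac{\pi_0}8+\frac{\pi_0}2,
\]
which is a contradiction.
\end{proof}

The main result for Algorithm 2 now follows from a volume argument.

\begin{theorem}\label{th2}
Under {\bf(A1)}--{\bf(A3)}, Algorithm 2 is well-defined. It returns an $(\eps,\ell)$-solution after at most
\[
1+4(n+1)\big(k\ln2+n\ln(3K)\big)\Big(1+\frac{\min\{n,m\}}{\ell}\Big)^{16k}
\]
rounds of $m$ tests.
\end{theorem}
\begin{proof}
Let $W=\int w\,d\lambda$, which initially equals $1$. The set $X'=x^*+(X-x^*)/(3K)$ is contained in $X$, and $\lambda(X')\ge(3K)^{-n}$. Its points are within $2\gamma/3$ of $x^*$, so by \eqref{cut} no sound component ever cuts them off. Hence at all times
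\[
W\ge2^{-k}(3K)^{-n}>0 .
\]
Thus $\mu$ is defined, and Step 2 can be carried out by Proposition \ref{center}.

If a round does not stop, more than $\ell$ components fail. One of them, say $i$, has $z\in D(\mu,V_i)$. The part of $V_i$ removed in Step 4 then has $\mu$-measure at least $\delta$. The weight is at least halved on that part and increases nowhere, so $W$ is multiplied by at most $1-\delta/2$. This can happen at most $(2/\delta)(k\ln2+n\ln(3K))$ times.
\end{proof}

By Lemma \ref{tests}(ii), this theorem covers continuous operators $A_i$ with one resolvent per test. The accuracy and the moduli of continuity affect the number of tests only through $\ln(3K)$.

\section{Hard Examples}\label{hard}
In this section the components are given by nonempty closed convex sets $C_i$. The residuals are $\dist(x,C_i)$, and a query returns one projection $P_{C_i}(y)$ at an arbitrary point $y$. We prove a lower bound that persists under the error bound \eqref{eb}. When $n,m\ge k\kappa^2/\ell$, it matches the exponential factor in Corollary \ref{recover}, up to the constant in the exponent.

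\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $2\le2k\le\ell\le m/2$ and $R,\kappa>0$. Consider the systems of $m$ closed convex sets in $\RR^n$ for which some $x^*\in B[0,R]$ belongs to all but at most $k$ sets and satisfies
\[
\|x-x^*\|\le\kappa\,r_{[\ell+1]}(x)\quad\text{for all } x\in\RR^n.
\]
Suppose that a randomized algorithm makes at most $Q$ queries and, on each such system, returns a point within $R/5$ of $x^*$ with probability at least $2/3$. Then
\[
Q+1\ge c\,(1+H_\kappa/\ell)^{ck},\qquad H_\kappa:=\min\{n,\;m,\;k\kappa^2/\ell\}.
\]
\end{theorem}

We start from an inconsistent system and attach one hidden vertex to most of its sets. Fix positive integers $j,q,N$ such that
\begin{equation}\label{params}
N\le n,\qquad qj\le k,\qquad \tfrac32\ell\le qN\le m,\qquad 24N\le\kappa\sqrt j .
\end{equation}
Put $\theta:=\ell/(qN)\le2/3$ and $\delta_0:=\theta^{j/8}$, and note that $j\le\theta N$. Let $\mu$ be the uniform distribution on the $j$-element subsets $Z$ of $[N]=\{1,\dots,N\}$, and let $e_Z\in\RR^n$ be the indicator vector of $Z$. The statement is invariant under scaling, so we take $R=\sqrt j=\|e_Z\|$.

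Call a probability distribution $\nu$ on these subsets \emph{spread} if $\nu\le\mu/\delta_0$. Conditioning $\mu$ on an event of probability at least $\delta_0$ gives a spread distribution.

\begin{lemma}\label{spread}
If $\nu$ is spread and $U\subseteq[N]$ satisfies $|U|\le\theta N$, then $\EE_\nu|Z\setminus U|\ge j/8$.
\end{lemma}
\begin{proof}
Draw the elements of $Z$ one by one. Any $t$ specified draws all fall in $U$ with probability at most $\theta^t$. Hence $\EE_\mu\binom{|Z\cap U|}t\le\binom jt\theta^t$, and
\[
\EE_\mu\theta^{-|Z\cap U|}=\sum_{t=0}^j(\theta^{-1}-1)^t\,\EE_\mu\binom{|Z\cap U|}t\le(2-\theta)^j\le\theta^{-3j/4}.
\]
The last step holds because $\theta^3(2-\theta)^4$ increases on $[0,2/3]$ and equals $2048/2187$ at $2/3$. By Jensen's inequality,
\[
\theta^{-\EE_\nu|Z\cap U|}\le\EE_\nu\theta^{-|Z\cap U|}\le\delta_0^{-1}\theta^{-3j/4}=\theta^{-7j/8}.
\]
So $\EE_\nu|Z\cap U|\le7j/8$.
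\end{proof}

Assume for the moment that $\delta_0\le1/3$. For $i\in[N]$ define the polytopes
\[
C_i:=\{\EE_\nu e_Z:\ \nu\text{ is spread and }\nu(i\in Z)=0\},\qquad
C_i^Z:=\begin{cases}\conv(C_i\cup\{e_Z\}),& i\notin Z,\\ C_i,& i\in Z.\end{cases}
\]
The $C_i$ are zonoid trimmed regions in the sense of Koshevoy and Mosler \cite{km}. They are nonempty because $\mu(i\notin Z)=1-j/N\ge1/3\ge\delta_0$.

The system $\mathcal S_Z$ consists of $q$ copies of each $C_i^Z$ and $m-qN$ copies of $\RR^n$. The point $e_Z$ belongs to all but at most $qj\le k$ of its sets. The reference system $\mathcal S_0$ is built in the same way from the $C_i$. We first check the error bound.

\begin{proposition}\label{hardeb}
In $\mathcal S_Z$ we have $\|x-e_Z\|\le\kappa\,r_{[\ell+1]}(x)$ for all $x\in\RR^n$.
\end{proposition}
\begin{proof}
Let $r=r_{[\ell+1]}(x)$ and $U=\{i\in[N]:\dist(x,C_i^Z)>r\}$. Then $|U|\le\ell/q=\theta N<N$. The $i$-th coordinate vanishes on $C_i^Z$, so $|x_i|\le r$ for all $i\in[N]\setminus U$.

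Fix $i_0\in[N]\setminus U$ and let $p$ be the projection of $x$ onto $C_{i_0}^Z$. Then $\|x-p\|\le r$, and $p=(1-s)e_Z+sy$ for some $s\in[0,1]$ and $y\in C_{i_0}$. By Lemma \ref{spread},
\[
\frac{sj}8\le s\sum_{i\in[N]\setminus U}y_i\le\sum_{i\in[N]\setminus U}p_i\le2Nr .
\]
Since $y$ is an average of indicators of $j$-element sets, $\|y-e_Z\|\le\sqrt{2j}$. Therefore
\[
\|x-e_Z\|\le r+s\sqrt{2j}\le r+\frac{16\sqrt2\,Nr}{\sqrt j}\le\frac{24Nr}{\sqrt j}\le\kappa r. \qedhere
\]
\end{proof}

The next proposition shows that a fixed query rarely detects the hidden vertex, and that a fixed output is rarely close to it.

\begin{proposition}\label{hidden}
For every $y\in\RR^n$ and $i\in[N]$:
\begin{enumerate}
\item $\mu\{Z:P_{C_i^Z}(y)\ne P_{C_i}(y)\}<\delta_0$;
\item $\mu\{Z:\|y-e_Z\|\le R/5\}<\delta_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $p=P_{C_i}(y)$. By \eqref{proj}, the two projections can differ only on the event
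\[
E=\{Z:\ i\notin Z,\ \la y-p,e_Z-p\ra>0\}.
\]
If $\mu(E)\ge\delta_0$, then the conditional mean $z$ of $e_Z$ given $E$ belongs to $C_i$. But $\la y-p,z-p\ra>0$, which contradicts \eqref{proj}.

(ii) Suppose that this event has probability at least $\delta_0$, and fix a set $U$ in it. Every $Z$ in the event satisfies $2|Z\setminus U|=\|e_Z-e_U\|^2\le4j/25$. Hence the conditional distribution is spread and has $\EE|Z\setminus U|\le2j/25<j/8$. Since $|U|=j\le\theta N$, this contradicts Lemma \ref{spread}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first show that \eqref{params} implies
\begin{equation}\label{qbound}
Q+1\ge\frac1{3\delta_0}=\frac13\,\theta^{-j/8}.
\end{equation}
This is trivial if $\delta_0>1/3$. Otherwise, fix the random choices of the algorithm and run it on $\mathcal S_0$ for at most $Q$ queries. This determines a list of queries, and possibly an output, that do not depend on $Z$. On $\mathcal S_Z$ the algorithm follows the same path until it receives a different answer. So it can succeed only if one of the listed queries has a different answer, or if the listed output is within $R/5$ of $e_Z$. By Proposition \ref{hidden}, this has $\mu$-probability at most $(Q+1)\delta_0$. Every $\mathcal S_Z$ is admissible by Proposition \ref{hardeb}. Averaging over the random choices gives $(Q+1)\delta_0\ge2/3$, which proves \eqref{qbound}.

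It remains to choose the parameters. Let $\zeta=H_\kappa/\ell$, so that $\zeta\ell\le\min\{n,m\}$ and $\zeta\ell^2/k\le\kappa^2$. There are two cases.

(a) Suppose that $\zeta\ge10^4$. Take $j=k$, $q=1$ and $N=\ell\lfloor\sqrt\zeta/24\rfloor$. Then $4\ell\le N\le\zeta\ell$ and $24N\le\ell\sqrt\zeta\le\kappa\sqrt k$, so \eqref{params} holds. Moreover $\ln(1/\theta)=\ln\lfloor\sqrt\zeta/24\rfloor$ is at least a positive absolute constant times $\ln(1+\zeta)$. The result follows from \eqref{qbound}.

(b) Suppose that $\zeta<10^4$. Take $j=\lfloor10^{-5}\zeta k\rfloor\le k$. If $j=0$, then $(1+\zeta)^k\le e^{10^5}$, and the assertion is trivial for small $c$. Otherwise put $q=\lfloor k/j\rfloor\ge k/(2j)$ and $N=\lfloor2\ell/q\rfloor$. Since $q\le k\le\ell/2$, we have $\frac32\ell\le qN\le2\ell\le m$. Also $N\le4\ell j/k\le\zeta\ell\le n$, and
\[
\frac{576N^2}j\le\frac{9216\,\ell^2j}{k^2}\le\frac{\zeta\ell^2}k\le\kappa^2 .
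\]
Thus \eqref{params} holds. Finally, $\theta\le2/3$ and $j\ge\frac12\,10^{-5}k\ln(1+\zeta)$, so the result again follows from \eqref{qbound}.
\end{proof}

We are now ready to combine the bounds.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Lower bound.} A system of convex sets can be written in the form \eqref{problem} in two ways. With $A_i=0$ and $B_i$ the normal cone of $C_i$, we have $r_i=\dist(\cdot,C_i)$. With $A_i=L(I-P_{C_i})$ and $B_i=0$, we have $r_i=\frac12\dist(\cdot,C_i)$. In both forms an evaluation can be simulated by at most one projection.

Take $\kappa=R/(10\eps)$. For the systems of Theorem \ref{lower}, in either form, every $(\eps,\ell)$-solution is within $R/5$ of $x^*$. Since $1+H_\kappa/\ell\ge1+H/(100\ell)\ge(1+H/\ell)^{1/100}$, the lower bound follows.

\emph{Upper bound.} Take $x^0=0$, $X=B[0,R]$ and the tests of Lemma \ref{tests}(i), so that $K=3R/\eps$. By Markov's inequality it suffices to bound the expected number of tests.

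If $H=kR^2/(\ell\eps^2)$, then $\chi=9H/\ell$ and $K^2=9\ell H/k\le9m^2$. Since $1+\chi\le(1+H/\ell)^9$, Theorem \ref{th1} gives the bound.

If $H=n$, or if $H=m$ and $M=n\ln(R/\eps)$, then both $n$ and $\ln(3K)$ are $O(mM)$. Theorem \ref{th2} gives the bound.

In the remaining case $H=m$ and $M=R^2/\eps^2$. Ignore a uniformly random set of $\ell$ components. It contains all the faulty ones with probability at least $(\ell/(2m))^k\ge(1+m/\ell)^{-2k}$. Starting at $0$, while some other component fails and returns $a$, replace $x$ by $P_X(x+\gamma a)$. If all these components are sound, each step decreases $\|x-x^*\|^2$ by at least $\gamma^2$, so there are at most $K^2$ steps. Restart with a new random set whenever this number is exceeded. The expected number of tests is $O(mK^2)(1+m/\ell)^{2k}$.
\end{proof}

\begin{remark}
The second form of the hard examples satisfies the hypotheses of Lemma \ref{tests}(ii). Hence, for $2k\le\ell\le m/2$ and small $\eps$, the exponent in Theorem \ref{th2} is optimal up to a constant factor in that setting too. In this form $A_i$ is the gradient of the smooth convex function $\frac L2\dist(\cdot,C_i)^2$. By Proposition \ref{hardeb}, any $m-\ell$ sound functions have $x^*$ as their only common minimizer. Thus redundancy in the sense of \cite{gv} does not by itself allow recovery with polynomially many gradient evaluations.
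\end{remark}

\section{Conclusions}\label{concl}
For Lipschitz systems with $k$ faulty components and $2k\le\ell\le m/2$, we have determined the randomized cost of an $(\eps,\ell)$-solution, up to a polynomial factor and a constant in the exponent. Separating halfspaces suffice to attain it, and exact projections onto the solution sets of the components do not improve the order of the exponent. The bound in terms of the dimension extends, through a line search, to continuous operators under the hypotheses of Lemma \ref{tests}(ii).

Three questions remain open. We have not determined the complexity for $k\le\ell<2k$. Our constants in the upper and lower exponents are far apart. Finally, we do not know whether the bound of Algorithm 2 can be attained with polynomial arithmetic work per test.

\end{document}
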